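\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\vc}{\operatorname{VC}}
\newcommand{\gap}{\operatorname{gap}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of Communication in Majority-of-Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rawal and Zhivotovskiy \cite{RZ26} showed that a vote among three independently trained consistent classifiers attains the optimal PAC rate. We determine how far the independence can be weakened. If the three trainers exchange $b$ bits in $r\ge2$ messages, then for VC dimension $d$ and sample size $n$ the term $d/n$ in the error is multiplied, in the worst case, by a factor of order
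\[
1+\min\left\{r\log\left(1+\frac{b}{rd}\right),\ \log\frac nd\right\}.
\]
Thus, $O(d)$ bits are harmless, and beyond that point interaction is exponentially more damaging than a single exchange. We also prove a trichotomy: for every fixed VC class the loss is bounded, logarithmic, or linear in $b$, and a combinatorial criterion decides which. Thresholds, intervals, and halfplanes realize the three cases.
\end{abstract}

\section{Introduction}

In realizable PAC learning, a consistent classifier from a class of VC dimension $d$ can have error of order $(d/n)\log(n/d)$ on $n$ examples \cite{BEHW89,AO07}, whereas the best possible order is $d/n$ \cite{EHKV89}. Voting closes this gap. The first optimal vote is due to Hanneke \cite{Han16a}, following Simon \cite{Sim15}, and Larsen \cite{Lar23} showed that bagging is optimal as well. It is now known that three voters trained on disjoint blocks are enough. This was proved in expectation in \cite{AHLZ24}, and at every confidence level by Rawal and Zhivotovskiy \cite{RZ26}.

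Apart from consistency, the theorem of \cite{RZ26} asks only that the three classifiers be independent. Disjoint blocks do not guarantee this: independence is lost once the trainers share a summary statistic or agree on a hyperparameter. Some forms of dependence are known to hurt. Three voters trained on nested samples can lose a factor $\log\log(n/d)$ \cite{AHLZ24}, and an adversary who sees the whole sample can make the known voting schemes suboptimal by inserting correctly labeled points \cite{LPS26}. In the other direction, if the trainers exchange $b$ bits, then \cite{RZ26} and a union bound over the transcripts give error $O((d+b)/n)$. We are not aware of a better general bound in terms of $b$, or of a lower bound.

Here we find the worst-case error, up to universal constants, as a function of the number of bits and the number of messages. The union bound turns out to be attained when the conversation consists of many short messages, already for $d=1$. With a bounded number of messages, the true dependence on $b$ is logarithmic. We then determine, for each individual class, whether interaction has this effect. For halfplanes, $O(\log n)$ bits can cancel the entire gain from voting. For intervals, this takes $n^{\Omega(1)}$ bits, however many messages are allowed.

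\section{Main results}

Fix a class $\F\subseteq\{0,1\}^{\X}$ of VC dimension $d\ge1$, a target $f^\star\in\F$, and a distribution $P$ on $\X$, and put $\err_P(f)=P(f\ne f^\star)$. Let $n=3m\ge d$. There are three trainers, and trainer $i$ holds a block $S_i\sim P^m$ labeled by $f^\star$. The blocks are independent. Logarithms are natural, $c$ and $C$ denote positive universal constants, and all events considered are assumed measurable.

In an \emph{$(r,b)$-protocol} the trainers write at most $r$ messages, of total length at most $b$ bits, on a common board. The current board determines whether the protocol stops, who writes next, and a prefix-free set of nonempty binary strings from which the writer chooses, using its own block. In particular, there are at most $2^b$ transcripts. At the end, trainer $i$ uses the transcript and its block to select a classifier $\widehat f_i\in\F$ consistent with that block. We study the pointwise majority $\widehat f=\Maj(\widehat f_1,\widehat f_2,\widehat f_3)$. The setting of \cite{RZ26} corresponds to $b=0$. Our upper bounds allow the protocol to depend on $P$ and $f^\star$, and they extend to randomized protocols by fixing the coins. Define
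\[
\Psi=d+d\min\left\{r\log\left(1+\frac b{rd}\right),\ \log\frac nd\right\}.
\]

\begin{theorem}\label{thm:main}
\textup{(i)} For every $r\ge1$, $b\ge0$, $\delta\in(0,1)$, every $\F,f^\star,P$ as above, and every $(r,b)$-protocol,
\[
\Prb\left(\err_P(\widehat f)\le C\,\frac{\Psi+\log(1/\delta)}{n}\right)\ge1-\delta.
\]
\textup{(ii)} For every $d\ge1$ there are a class of VC dimension $d$ and a target with the following property. For all $n=3m\ge d$, $r\ge2$, $b\ge0$, and $\delta\in(0,1/4]$, some distribution $P$ and some $(r,b)$-protocol satisfy
\[
\Prb\left(\err_P(\widehat f)\ge c\min\left\{1,\frac{\Psi+\log(1/\delta)}{n}\right\}\right)>\delta.
\]
\end{theorem}

For fixed $\delta$, any $r\ge2$, and $n/d\to\infty$, the guarantee of \cite{RZ26} therefore survives if and only if $b=O(d)$. If each trainer posts one summary of $d^{O(1)}$ bits, only a factor $O(\log(2d))$ is lost. The condition $r\ge2$ in (ii) is needed. After a single message, the classifier of the sender is independent of the other blocks and the other two classifiers are conditionally independent, so the arguments of \cite{Sim15,RZ26} cap the loss at order $\log\log(n/d)$.

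To treat individual classes, consider the family of error sets $\C_{f^\star}=\{\{f\ne f^\star\}:f\in\F\}$. It contains $\emptyset$ and has VC dimension $d$. Call the words in $[K]^1\cup\dots\cup[K]^h$ \emph{nodes} and those in $[K]^h$ \emph{leaves}. The root is the empty word. Write $v\preceq\ell$ if $v$ is a prefix of $\ell$. A \emph{$(K,h)$-tree} in a family of sets $\C$ assigns a point $x_v$ to each node and a set $R_\ell\in\C$ to each leaf so that
\[
x_v\in R_\ell\quad\Longleftrightarrow\quad v\preceq\ell .
\]
The supremum of the $K$ for which some $\C_{f^\star}$ has a $(K,1)$-tree is the \emph{star number} of Hanneke and Yang \cite{HY15}. We call the supremum of the $h$ for which some $\C_{f^\star}$ has a $(2,h)$-tree the \emph{branching depth} of $\F$. The leaves of a $(2,h)$-tree form a $(2^h,1)$-tree, so a finite star number implies a finite branching depth. Let
\[
\Lambda_\F(b)=\sup\ n\,\E\,\err_P(\widehat f),
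\]
where the supremum is over $n$, $P$, $f^\star$, and all protocols with at most $b$ bits and any number of messages.

\begin{theorem}\label{thm:tri}
Let $\F$ have finite VC dimension and $|\F|\ge3$. As $b\to\infty$, with constants depending on $\F$,
\[
\Lambda_\F(b)=
\begin{cases}
\Theta(1)&\text{if the star number is finite},\\
\Theta(\log b)&\text{if the star number is infinite and the branching depth is finite},\\
\Theta(b)&\text{if the branching depth is infinite}.
\end{cases}
\]
\end{theorem}

The first case follows from known bounds on the version space \cite{Han16b} and is included for completeness. Appendix~\ref{app:examples} shows that thresholds, intervals, and halfplanes fall into the first, second, and third case, respectively.

Both theorems reduce to two statements about a game on a range space $\C\ni\emptyset$. Two players receive independent samples $S,T\sim P^m$, run a protocol, and output $A,B\in\C$ with $A\cap S=B\cap T=\emptyset$. They try to make $P(A\cap B)$ large.

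\begin{proposition}[Overlap after communication]\label{prop:upper}
Let $\vc(\C)\le d$ and $\delta\in(0,1)$. For every $(r,b)$-protocol, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[\textup{(a)}] $mP(A\cap B)\le C\left(\Psi+\log(1/\delta)\right)$.
\item[\textup{(b)}] If $\C$ has no $(2,D)$-tree, then $mP(A\cap B)\le CD4^D\left((d+D)\log(b+2)+\log(1/\delta)\right)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Joint descent]\label{prop:lower}
Let $K\ge2$, $h,k\ge1$, and $n=3m\ge kK^{2h}$. Suppose that there are points $x_0$ and $x_{i,v}$, for $i\in[k]$ and all nodes $v$, with the following property. For any leaves $\ell_1,\dots,\ell_k$, some $R\in\C$ omits $x_0$ and contains $x_{i,v}$ exactly when $v\preceq\ell_i$. Then for some $P$ and some $(h+1,2khK)$-protocol,
\[
\Prb\left(P(A\cap B)\ge\frac{kh\log K}{32m}\right)\ge\frac13 .
\]
\end{proposition}

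For $b=0$, Proposition~\ref{prop:upper}(a) is the overlap bound of \cite{RZ26}. Conditioning on the final transcript cannot by itself give a bound sublinear in $b$, since on a product event of probability $2^{-b}$ both samples may miss a fixed range of mass of order $b/m$. The proof has to follow the order of the messages. When $\C$ consists of singletons, the game is to find a common element of two independent random sets, a search version of set disjointness under a product distribution \cite{BFS86,BFM18}. Communication in classification has also been studied as a resource for learning \cite{KLMY19}, whereas here it is spent on finding common mistakes.

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Propositions~\ref{prop:upper} and~\ref{prop:lower}]
(i) Let $R_i\in\C_{f^\star}$ be the error set of $\widehat f_i$. As in \cite{Sim15,RZ26},
\begin{equation}\label{eq:pairs}
P(R_1\cap R_2)\le\err_P(\widehat f)\le\sum_{i<j}P(R_i\cap R_j).
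\end{equation}
Once one block is fixed, the messages of its owner are functions of the board, and the other two trainers run a two-player $(r,b)$-protocol. Apply Proposition~\ref{prop:upper}(a) to each pair with confidence $\delta/3$.

(ii) Let $\X$ consist of a point $x_0$ and $d$ disjoint copies of the tree of nonempty finite words over $\mathbb N$. In each copy choose a word, possibly empty, and take its nonempty prefixes. Let $\F$ consist of the indicators of the resulting unions, and let $f^\star=0$. One point from each copy gives a shattered set. Two points of the same copy are not shattered, since either one is a prefix of the other or no member of $\F$ contains both. Thus, $\vc(\F)=d$. In all our constructions, on inputs of probability zero a trainer returns an arbitrary consistent classifier, and a trainer whose role is not specified always does so.

We first recall two standard examples without communication (cf.\ \cite{BEHW89,EHKV89}). Give mass $1/(2n)$ to one word of length one in each copy, and the remaining mass to $x_0$. Let each trainer predict $1$ on those of the $d$ points that it has not seen. Each point is missed by $S_1\cup S_2$ with probability at least $1/2$. Note that
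\begin{equation}\label{eq:reverse}
0\le Z\le z\quad\text{and}\quad \E Z\ge z/2\qquad\text{imply}\qquad\Prb(Z\ge z/4)\ge1/3 .
\end{equation}
Hence the error is at least $d/(8n)$ with probability at least $1/3$. If instead we use a single point of mass $\varepsilon=\min\{1/2,\log(1/\delta)/(2n)\}$, the error equals $\varepsilon$ with probability at least $(1-\varepsilon)^{2m}\ge e^{-4m\varepsilon}>\delta$.

It therefore suffices to obtain error $c\Psi/n$ with probability $1/3$. Put $\beta=b/d$ and $N=n/d$. If $\min\{\beta,N\}<4$, then $\Psi\le5d$ and the first example applies. Otherwise set
\[
h=\min\left\{r-1,\lfloor\beta/4\rfloor,\lfloor\log_4N\rfloor\right\}\ge1,
\qquad
K=\left\lfloor\min\left\{\beta/(2h),N^{1/(2h)}\right\}\right\rfloor\ge2 .
\]
Then $h+1\le r$, $2dhK\le b$, and $dK^{2h}\le n$. We claim that
\begin{equation}\label{eq:params}
12h\log K\ge\min\{r\log(1+\beta/r),\log N\}.
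\end{equation}
If $h=\lfloor\beta/4\rfloor$, then $12h\log2\ge\beta\ge r\log(1+\beta/r)$. If $h=\lfloor\log_4N\rfloor$, then $4h\log2\ge\log N$. If $h=r-1\ge r/2$, put $y=\beta/(2h)\ge2$, so that $1+\beta/r\le1+2y\le y^3$. Since $\lfloor x\rfloor\ge\sqrt x$ for $x\ge2$, we have $h\log K\ge\min\{(h/2)\log y,(\log N)/4\}$, and \eqref{eq:params} follows again. By \eqref{eq:params}, $\Psi\le14dh\log K$. Proposition~\ref{prop:lower} with $k=d$, together with \eqref{eq:pairs}, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri} assuming Propositions~\ref{prop:upper} and~\ref{prop:lower}]
Suppose that the star number $s$ is finite. Among any $m+1$ points, at most $s$ lie in an error set that contains none of the other $m$. By exchangeability, the union of all error sets missing $S_i$ has expected mass at most $s/(m+1)$. The vote errs only on $R_1\cup R_2$, so $\Lambda_\F(b)\le6s$. Since $|\F|\ge3$, some $f,f^\star\in\F$ agree at one point and differ at another. Taking $P$ uniform on these points and returning $f$ whenever it is consistent shows that $\Lambda_\F(b)\ge\Lambda_\F(0)>0$.

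In the second case, the upper bound follows by integrating Proposition~\ref{prop:upper}(b) and using \eqref{eq:pairs}. For the lower bound, take a $(K+1,1)$-tree with $K=\lfloor b/2\rfloor$, use one of its points as $x_0$, and apply Proposition~\ref{prop:lower} with $k=h=1$.

In the third case, the upper bound follows from Theorem~\ref{thm:main}(i) and $\Psi\le d+b$. For the lower bound, take a $(2,h+1)$-tree with $h=\lfloor b/4\rfloor$. Apply Proposition~\ref{prop:lower} with $k=1$ and $K=2$ to the descendants of the first child of the root, using the second child as $x_0$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}

The players grow a common empty range, one level per message. Put $\varepsilon=(\log K)/(8m)$. Give $x_{i,v}$ mass zero if $v$ ends with the letter $K$, and mass $\varepsilon$ otherwise. Since $kK^h\varepsilon\le n/(8m)=3/8$, these masses sum to less than $1/2$, and $\varepsilon\le1/4$. The remaining mass goes to $x_0$.

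In each of the $k$ trees, consider the path that starts at the root and always moves to the first child whose point lies in neither sample. The last child almost surely qualifies, so the path reaches a leaf $\ell_i$. The players compute these paths in parallel. The first player lists, for each tree, which of the first $K-1$ children of the root occur in $S$. The second player now knows the nodes at depth one, names them, and lists which of their first $K-1$ children occur in $T$. They continue to alternate, and message $h+1$ only names the leaves. The total length is at most $kh(K-1+\lceil\log_2K\rceil)\le2khK$. Both players output the set $R$ associated with $\ell_1,\dots,\ell_k$. This set misses both samples, and $P(R)=\varepsilon Z$, where $Z\le kh$ is the number of visited nodes of positive mass.

Consider one step in one tree. For each of the $2m$ sample points, condition on whether it falls among the children inspected at earlier steps in this tree and, if so, where. This fixes the current node. The other sample points are independent draws from $P$ conditioned on a set of mass at least $1/2$. Hence each of the $K-1$ children of positive mass is missed with probability at least
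\[
(1-2\varepsilon)^{2m}\ge e^{-8m\varepsilon}=1/K.
\]
Multinomial counts are negatively associated \cite{DR98}, so all these children are hit with probability at most $(1-1/K)^{K-1}\le1/2$. Thus, $\E Z\ge kh/2$, and \eqref{eq:reverse} proves the proposition. \qed

\section{Proof of Proposition \ref{prop:upper}}

The plan is to make each speaker expose its sample on a small region, outside of which the sample still behaves like a fresh one. A region exposed for the first time is then fresh for the listener, whose output can cover only a small part of it.

We begin with three reductions. First, we may take $\X$ finite and $P$ of full support. Indeed, draw $Z_1,\dots,Z_M\sim P$ independently, and pull back $\C$ and the protocol to the uniform distribution on $[M]$ along $j\mapsto Z_j$. This neither increases the VC dimension nor creates a tree. With probability tending to one as $M\to\infty$, the $2m$ sampled indices are distinct. In that case the corresponding points have law $P^{2m}$ and are independent of the other $Z_j$, so the empirical mass of $A\cap B$ differs from $P(A\cap B)$ by $o(1)$ in probability. The claimed bounds do not depend on $M$ and pass to the limit.

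Second, we Poissonize. Let $w=mP/2$. Extend the sample of player $i$ to an infinite i.i.d.\ sequence, draw an independent $N_i\sim\operatorname{Poisson}(m/2)$, and let $Y_i\subseteq\X$ be the set of its first $N_i$ terms. The law $\pi$ of $Y_i$ includes each $x$ independently with probability $1-e^{-w(x)}$. Let $A_i$ be the output of player $i$ if $N_i\le m$, and $A_i=\emptyset$ otherwise. Then $A_i\in\C$ and $A_i\cap Y_i=\emptyset$. Writing $E=A_1\cap A_2$ and using $\Prb(N_i\le m)\ge1/2$, we get
\[
\Prb\left(w(A\cap B)>u\right)\le4\,\Prb\left(w(E)>u\right).
\]
We may regard $Y_i$ as the input of player $i$, who generates the sample and $N_i$ from their conditional law using private coins. We fix these coins. It now suffices to bound $w(E)$ for a deterministic protocol with independent inputs $Y_1,Y_2\sim\pi$. A constant factor in $\delta$ affects only $C$.

Third, by merging consecutive messages of one player and inserting empty messages, we may assume that the players alternate for exactly $\tau=\min\{r,b\}+1$ rounds. There are still at most $2^b$ transcripts.

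We use two classical facts, valid for any probability measure $Q$. The first is the bound of \cite{BEHW89}, in the form recorded in \cite{RZ26} with $\varepsilon=1/2$:
\begin{equation}\label{eq:vc}
\Prb_{X_1,\dots,X_N\sim Q}\left(\exists R\in\C:\ R\cap\{X_1,\dots,X_N\}=\emptyset,\ Q(R)>1/2\right)\le2\cdot26^{2d}e^{-N/8}.
\end{equation}
The second is Haussler's packing bound \cite{Hau95}: for $\eta\in(0,1]$, a subfamily of $\C$ whose pairwise symmetric differences have $Q$-mass at least $\eta$ has at most $e(d+1)(2e/\eta)^d\le(41/\eta)^d$ members.

Let $\pi_G$ be the law of $Y\cap G$ under $\pi$. Call a random set $Y$ \emph{dense on $U$} if
\[
\Prb(Y\cap G=y)\le e^{w(G)/18}\,\pi_G(y)\qquad\text{for all }y\subseteq G\subseteq U .
\]
This is a weighted form of the density condition used in \cite{GPW17}. Put
\[
\gap(G,Y)=\max\{w(R\cap G):R\in\C,\ R\cap Y=\emptyset\}.
\]
The factor $e^{w(G)/18}$ is too large to transfer the VC bound on $G$ directly. We transfer it only on sets of weight comparable to the gap.

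\begin{lemma}[Local VC bound for dense samples]\label{lem:local}
If $Y$ is dense on $U$ and $G\subseteq U$, then for all $u>0$,
\[
\Prb\left(\gap(G,Y)\ge u\right)\le\left(\frac{e^{13}w(G)}{u}\right)^de^{-u/27},
\qquad
\E\,e^{\gap(G,Y)/54}\le e^{13d}\left(1+\frac{w(G)}d\right)^d .
\]
\end{lemma}

\begin{proof}
For nonempty $F\subseteq U$, let $\mathcal E_F$ be the event that some $R\in\C$ satisfies $R\cap F\cap Y=\emptyset$ and $w(R\cap F)>w(F)/2$. Under $\pi$, the set $Y\cap F$ is formed by $\operatorname{Poisson}(w(F))$ independent draws from $P(\cdot\mid F)$. By \eqref{eq:vc} and $1-e^{-1/8}\ge1/9$, we have $\pi(\mathcal E_F)\le e^{8d-w(F)/9}$. The event depends only on $Y\cap F$, so density gives $\Prb(\mathcal E_F)\le e^{8d-w(F)/18}$.

We may assume $u\le w(G)$. Take a maximal family of traces $R\cap G$ whose pairwise symmetric differences have weight at least $u/3$. It has at most $(123w(G)/u)^d$ members. Suppose that $R\cap Y=\emptyset$ and $w(R\cap G)\ge u$, and let $F$ be a member with $w(F\triangle(R\cap G))<u/3$. Then $w(F\cap R)>2u/3$ and $w(F\setminus R)<u/3$. So $\mathcal E_F$ occurs for a member with $w(F)>2u/3$, and a union bound gives the first claim. The second follows from
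\[
\E\,e^{\gap(G,Y)/54}\le e^{d/54}+\frac1{54}\int_d^\infty e^{u/54}\,\Prb(\gap(G,Y)\ge u)\,\mathrm du\le e^{d/54}+\left(\frac{e^{13}w(G)}{d}\right)^d.\qedhere
\]
\end{proof}

The next lemma extends the overlap bound of \cite{RZ26} to dense samples. The argument through conditional inclusion probabilities is theirs. We replace their logarithmic weight by a varying exponent. From now on, $\theta=10^{-6}$.

\begin{lemma}[Overlap of independent dense samples]\label{lem:overlap}
Let $(Y,R)$ and $(Y',R')$ be independent random pairs with $R,R'\in\C$ and $R\cap Y=R'\cap Y'=\emptyset$. If $Y$ and $Y'$ are dense on a fixed set $U$, then
\[
\E\exp\left(\theta\,w(R\cap R'\cap U)\right)\le2e^d .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be an event of probability $p>0$, and put $\alpha(x)=\Prb(x\in R\cap U\mid\mathcal E)$ and $J=d+\log(1/p)$. For $a\in(0,1]$, let $G=\{\alpha>a\}\subseteq U$ and $y=w(G)/J$. By Jensen's inequality and Lemma~\ref{lem:local},
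\[
a\,w(G)\le\E[w(R\cap G)\mid\mathcal E]\le54\left(13d+d\log\left(1+\frac{w(G)}d\right)+\log\frac1p\right)\le54J\left(13+\log(1+y)\right).
\]
The last step uses that $t\log(1+w(G)/t)$ is nondecreasing in $t$. For $y\ge1$ we have $13+\log(1+y)\le17y^{1/4}$, so in all cases $y\le(918/a)^{4/3}$. Therefore,
\begin{equation}\label{eq:onestep}
\int\alpha^{3/2}\,\mathrm dw=\frac32\int_0^1\sqrt a\;w(\alpha>a)\,\mathrm da\le9\cdot918^{4/3}J\le10^5\left(d+\log\frac1p\right).
\end{equation}
Fix an integer $q\ge1$. For $0\le k\le q$, let $p_k(x_{1:k})=\Prb(x_1,\dots,x_k\in R\cap U)$ and
\[
M_k=\int p_k^{\,3/2+k/(2q)}\,\mathrm dw^{k},\qquad M_0=1.
\]
Write $p_k=p_{k-1}\alpha(x_k)$ with $\mathcal E=\{x_1,\dots,x_{k-1}\in R\cap U\}$, and integrate over $x_k$. Using \eqref{eq:onestep} and $d+\log(1/p)\le(d+q)p^{-1/(2q)}$, we get $M_k\le10^5(d+q)M_{k-1}$. The same holds for the functions $p_k'$ defined from $R'$. By independence and the Cauchy--Schwarz inequality,
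\[
\E\,w(R\cap R'\cap U)^q=\int p_qp'_q\,\mathrm dw^q\le\left(10^5(d+q)\right)^q\le10^{5q}\,q!\,e^{d+q}.
\]
Summing the exponential series gives at most $e^d\sum_{q\ge0}(e/10)^q\le2e^d$.
\end{proof}

We next let the players announce additional information, which does not change their original messages or outputs. Let $\Pi_t$ be the extended history after round $t$, with $\Pi_0$ empty. It will determine sets $G_1,\dots,G_t\subseteq\X$, where $G_s$ is the region exposed by the speaker of round $s$. Let $H_{i,t}$ be the union of the regions exposed by player $i$ up to round $t$. If $j$ is the listener in round $t$, define
\[
\xi_t=\gap(G_t\setminus H_{j,t},Y_j),\qquad k_t=\lfloor\xi_t/54\rfloor .
\]
Finally, put $W=\sum_{t=1}^\tau w(G_t)$. The construction uses the density-restoring partition of G\"o\"os, Pitassi, and Watson \cite{GPW17}. See \cite{YZ23,MYZ24} for related arguments outside lifting theorems.

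\begin{lemma}[Exposing small regions]\label{lem:expose}
The histories and regions can be chosen so that:
\begin{enumerate}
\item[\textup{(1)}] given $\Pi_t$, the sets $Y_1,Y_2$ are independent and $Y_i$ is dense on $\X\setminus H_{i,t}$;
\item[\textup{(2)}] $k_t$ is determined by $\Pi_{t+1}$ for $t<\tau$;
\item[\textup{(3)}] $\E\,e^{W/72}\le2^b4^\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We maintain that the inputs compatible with the history form a product $\Omega_1\times\Omega_2$, and that all members of $\Omega_i$ have the same trace $y_i$ on the set $H_i$ exposed so far by player $i$. Then $\rho_i=\pi(\Omega_i)/\pi_{H_i}(y_i)\le1$, with equality at the start.

Let $i$ be the speaker in round $t$. This player first announces its original message together with $k_{t-1}$, where $k_0=0$. It knows $k_{t-1}$, having been the listener in round $t-1$. Let $\Omega'\subseteq\Omega_i$ be the set of inputs giving the same announcement, and put $p_t=\pi(\Omega')/\pi(\Omega_i)$.

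Next, partition $\Omega'$ as follows. While the remaining set $\Gamma\subseteq\Omega'$ is nonempty, choose an inclusion-maximal $G\subseteq\X\setminus H_i$ for which some $y\subseteq G$ satisfies
\begin{equation}\label{eq:violate}
\pi(Y\cap G=y\mid\Gamma)\ge e^{w(G)/18}\pi_G(y),
\end{equation}
and split off the part $\{Y\in\Gamma:Y\cap G=y\}$. Such a $G$ exists because $\emptyset$ satisfies \eqref{eq:violate}. The speaker announces the part containing its input. With $G$ and $\Gamma$ those of this part, set $G_t=G$ and $\sigma_t=\pi(\Gamma)/\pi(\Omega')$. If density failed within the part for a pair $(G',y')$ with $G'$ disjoint from $H_i\cup G$, then $(G\cup G',y\cup y')$ would satisfy \eqref{eq:violate}, contradicting maximality. This proves (1) and (2).

By \eqref{eq:violate}, round $t$ multiplies $\rho_1\rho_2$ by at least $e^{w(G_t)/18}p_t\sigma_t$. Hence $e^{W/18}\le\prod_t(p_t\sigma_t)^{-1}$. Moreover, $\sum_tk_t\le W/54$, so $\prod_t2^{k_{t-1}}\le e^{W/72}$. Since $p_t\le1$, it follows that
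\begin{equation}\label{eq:product}
e^{W/72}\le\prod_{t=1}^\tau2^{-k_{t-1}}\,p_t^{-1}\,\sigma_t^{-1/2}.
\end{equation}
Given $\Pi_{t-1}$ and the first announcement, $\sigma_t$ is the total probability of the realized part and all later parts. So $\sigma_t\le s$ with conditional probability at most $s$, and $\sigma_t^{-1/2}$ has conditional mean at most $2$.

We claim that, given $\Pi_{t-1}$, the product of the factors $t,\dots,\tau$ in \eqref{eq:product} has mean at most $4^{\tau-t+1}$ times the number of original transcripts extending the first $t-1$ messages. This follows by backward induction. When we sum over the first announcement of round $t$, its probability cancels $p_t^{-1}$. The sum over $k_{t-1}$ contributes at most $2$, the factor $\sigma_t^{-1/2}$ contributes at most $2$, and the numbers of transcripts add up over the possible messages. The case $t=1$ is (3).
\end{proof}

Let $G_t^\circ=G_t\setminus\bigcup_{s<t}G_s$ be the region exposed for the first time in round $t$, and let $\zeta=w(E\setminus\bigcup_tG_t)$. The set $E$ is contained in the output of either player, so
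\begin{equation}\label{eq:decomp}
w(E)=\zeta+\sum_{t=1}^\tau w(E\cap G_t^\circ),\qquad w(E\cap G_t^\circ)\le\xi_t .
\end{equation}
Given $\Pi_\tau$, each $A_i$ is a function of $Y_i$. Lemmas~\ref{lem:expose}(1) and~\ref{lem:overlap}, with $U=\X\setminus\bigcup_tG_t$, give
\begin{equation}\label{eq:zeta}
\E\,e^{\theta\zeta}\le2e^d .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:upper}\textup{(a)}]
Put $L=\log(1/\delta)$ and $\Phi=rd\log(1+b/(rd))$. Since $w(E)\le\gap(\X,Y_1)$, Lemma~\ref{lem:local} gives $w(E)\le C(d+d\log(n/d)+L)$ with probability at least $1-\delta$. It remains to prove the bound $C(d+\Phi+L)$.

Suppose first that $b<rd$, so that $\Phi\ge b\log2$. The inputs producing a given original transcript form a product set. Apply Lemma~\ref{lem:overlap} to the outputs on this transcript, replacing an output by $\emptyset$ when its owner's input lies outside the corresponding factor. Summing over the transcripts gives $\E e^{\theta w(E)}\le2^{b+1}e^d$, and Markov's inequality finishes this case.

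Now let $b\ge rd$. Then $r\le\tau\le2r\le2b$ and $d\tau\le3\Phi$. By Lemmas~\ref{lem:local} and~\ref{lem:expose}(1), the variable $e^{k_t-13d}(1+w(G_t)/d)^{-d}$ has mean at most one given $\Pi_t$. By Lemma~\ref{lem:expose}(2), the product of these variables has mean at most one. Markov's inequality and concavity of the logarithm show that, with probability at least $1-\delta$,
\[
\sum_{t=1}^\tau k_t\le13d\tau+d\tau\log\left(1+\frac W{d\tau}\right)+L .
\]
By Lemma~\ref{lem:expose}(3), with probability at least $1-\delta$ we also have $W\le72(b+2\tau+L)\le360b+72L$, and then
\[
d\tau\log\left(1+\frac W{d\tau}\right)\le d\tau\log\left(1+\frac{360b}{d\tau}\right)+72L\le720\,\Phi+72L .
\]
By \eqref{eq:decomp}, $w(E)\le\zeta+54\sum_t(k_t+1)$. Bounding $\zeta$ through \eqref{eq:zeta} completes the proof.
\end{proof}

For part (b) we cannot afford to sum over the rounds. Each round contributes little, so a large overlap must be assembled in many stages. We show that rerunning the protocol from the end of a stage produces an almost disjoint continuation, and that repeated reruns produce a tree.

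\begin{proof}[Proof of Proposition~\ref{prop:upper}\textup{(b)}]
Fix $u\ge1$ and put $W_0=72(b+2\tau)+u$. Since $\tau\le b+1$, we have $W_0/u\le216(b+1)$. Let $\mathcal G$ be the event that
\[
w(E)\ge(2D+1)u,\qquad W\le W_0,\qquad\zeta\le u,\qquad\max_t\xi_t\le u,
\]
and let $\gamma=\Prb(\mathcal G)$. By Lemma~\ref{lem:expose}(3), \eqref{eq:zeta}, and Lemma~\ref{lem:local} applied given each $\Pi_t$,
\begin{equation}\label{eq:four}
\Prb\left(w(E)\ge(2D+1)u\right)\le\gamma+e^{-u/72}+2e^{d-\theta u}+\tau\left(e^{13}W_0/u\right)^de^{-u/27}.
\end{equation}
We bound $\gamma$, assuming that it is positive.

\emph{Stages.} On $\mathcal G$, put $t_0=0$, and let $t_j$ be the first time at which
\[
E_j=E\cap\left(G^\circ_{t_{j-1}+1}\cup\dots\cup G^\circ_{t_j}\right)
\]
has weight at least $u$. By \eqref{eq:decomp}, each such set has weight at most $2u$, and $t_1<\dots<t_D\le\tau$ are well defined. Let $Q$ be the law of the following experiment. Draw $\omega=(Y_1,Y_2)$ conditioned on $\mathcal G$. Given $\omega$, draw $z_1,\dots,z_D$ independently, with $z_j$ distributed according to $w$ normalized on $E_j$. Define
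\[
V_j=(t_1,\dots,t_j,\ \Pi_{t_j},\ z_1,\dots,z_j),\qquad0\le j\le D .
\]
Then $V_0$ is constant and $V_j$ determines $V_{j-1}$.

\emph{Two continuations overlap little.} The $t_j$ need not be stopping times, so we compare with the history at a fixed time. Let $\nu=(s_{1:j},\mathsf h,x_{1:j})$ be a value of $V_j$ with $Q(\nu)>0$. Since $w(E_i)\ge u$, for every $\omega$,
\begin{equation}\label{eq:kappa}
Q(\omega\mid\nu)\le\kappa(\nu)\,\Prb(\omega\mid\Pi_{s_j}=\mathsf h),
\qquad\text{where}\quad
\kappa(\nu)=\frac{\Prb(\Pi_{s_j}=\mathsf h)}{\gamma\,Q(\nu)}\prod_{i=1}^j\frac{w(x_i)}u .
\end{equation}
The points $x_i$ lie in $G_1\cup\dots\cup G_{s_j}$. This set is determined by $\mathsf h$ and has weight at most $W_0$. Summing first over $x_{1:j}$, then over $\mathsf h$, and then over $s_{1:j}$, we obtain
\[
\E_Q\,\kappa(V_j)\le\gamma^{-1}(\tau W_0/u)^D .
\]
Let $\omega,\omega'$ be conditionally independent draws from $Q$ given $V_j$, and put
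\[
O_j=w\left((A_1(\omega)\cap A_1(\omega'))\setminus H_{1,t_j}\right).
\]
Under $\Prb(\cdot\mid\Pi_{s_j}=\mathsf h)$, the set $Y_1$ is dense on the fixed set $\X\setminus H_{1,s_j}$, and $A_1$ misses $Y_1$. Lemma~\ref{lem:overlap} does not require $A_1$ to be a function of $Y_1$. Combined with \eqref{eq:kappa}, it gives $\E[e^{\theta O_j}\mid V_j=\nu]\le2e^d\kappa(\nu)^2$. Applying Jensen's inequality given $V_j$, and then again over $V_j$, yields
\begin{equation}\label{eq:O}
\theta\,\E O_j\le d+1+2\log\frac1\gamma+2D\log\frac{\tau W_0}u .
\end{equation}

\emph{A random tree.} Place $V_0$ at the root of the binary tree of depth $D$. Given the value of $V_j$ at a vertex of depth $j<D$, draw values of $V_{j+1}$ for its two children independently from the conditional law under $Q$. At each leaf $\ell$, draw $\omega_\ell$ from $Q(\cdot\mid V_D)$ and set $R_\ell=A_1(\omega_\ell)\in\C$. For a node $v$ of depth $k\ge1$, let $x_v$ be the coordinate $z_k$ of its value. Along every path from the root to a leaf, $(\omega_\ell,z_1,\dots,z_D)$ has law $Q$. In particular, $x_v\in R_\ell$ whenever $v\preceq\ell$.

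Suppose that $v\not\preceq\ell$. Let $k$ be the depth of $v$, let $j<k$ be the depth of the last common ancestor of $v$ and $\ell$, and choose a leaf $\ell'\succeq v$. The two paths are conditionally independent given their common value of $V_j$. Hence, given $V_j$, $\omega_\ell$, and $\omega_{\ell'}$, the point $x_v$ is distributed according to $w$ normalized on $E_k(\omega_{\ell'})$. This set has weight at least $u$ and is contained in $A_1(\omega_{\ell'})\setminus H_{1,t_j}$. It follows that
\[
\Prb(x_v\in R_\ell)\le\E O_j/u .
\]
There are fewer than $2^{2D+1}$ such pairs $(v,\ell)$. Since $\C$ has no $(2,D)$-tree, at least one of them always satisfies $x_v\in R_\ell$. Thus, $u\le2^{2D+1}\max_j\E O_j$, and \eqref{eq:O} gives
\[
\gamma\le e^d\left(\tau W_0/u\right)^D\exp\left(-\theta u/4^{D+1}\right).
\]
Substituting this into \eqref{eq:four}, we conclude that for every $u\ge1$,
\[
\Prb\left(w(E)\ge(2D+1)u\right)\le(b+2)^{C(d+D)}\exp\left(-\theta u/4^{D+1}\right).
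\]
Choosing $u$ so that the right-hand side equals $\delta/4$ proves (b).
\end{proof}

\appendix

\section{Examples for Theorem \ref{thm:tri}}\label{app:examples}

\paragraph{Thresholds.}
For thresholds on $\mathbb R$, the error sets form two chains under inclusion, one on each side of the target. The star number is therefore at most $2$, and $\Lambda_\F(b)=\Theta(1)$.

\paragraph{Intervals.}
Let $\F$ consist of the intervals of $\mathbb R$, including the empty one. Disjoint intervals show that the star number is infinite. For any target, each error set is a union of at most two intervals. Suppose that there is a $(5,3)$-tree, and order its points along the line. Descend from the root, each time choosing a child whose point is not adjacent in this order to a point already chosen. This is possible because at most four points are forbidden. The set at the resulting leaf contains three points separated by points outside it, a contradiction. Every third level of a $(2,9)$-tree would give an $(8,3)$-tree, so the branching depth is at most $8$. Thus, $\Lambda_\F(b)=\Theta(\log b)$.

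\paragraph{Halfplanes.}
We construct by induction a $(2,h)$-tree whose sets are the open halfplanes below nonvertical lines. For $h=0$, take one line and no points. Given a configuration of depth $h$, take its two images under the affine maps
\[
(s,t)\mapsto\left(\pm1+\eta s,\ 1\pm2\eta s+\eta^2t\right),\qquad\eta>0 .
\]
These maps preserve the relation of lying strictly below a line. As $\eta\to0$, the points of the two copies tend to $(\pm1,1)$ and their lines tend to $t=\pm2s-1$. So for small $\eta$, the points of each copy lie above all lines of the other. The point $(\pm2,0)$ lies below all lines of the copy with the same sign and above all lines of the other copy. Taking these two points as the children of the root gives a $(2,h+1)$-tree. With a target halfplane containing none of the points, this is also a tree of error sets. Hence the branching depth is infinite and $\Lambda_\F(b)=\Theta(b)$. Taking $h=\lfloor\log_4n\rfloor$ in Proposition~\ref{prop:lower} shows that $O(\log n)$ bits suffice to raise the error of the vote to order $(\log n)/n$.

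\end{document}
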